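\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\rM}{\mathsf{M}}
\newcommand{\rK}{\mathsf{K}}
\newcommand{\rW}{\mathsf{W}}
\newcommand{\rS}{\mathsf{S}}
\newcommand{\rU}{\mathsf{U}}
\newcommand{\rV}{\mathsf{V}}
\newcommand{\rY}{\mathsf{Y}}
\newcommand{\rZ}{\mathsf{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof of the Shao--Liu--Tian--Shen Theorem on Secure Exact-Repair Regenerating Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $(n,k,d)$ exact-repair regenerating codes that hide the stored file from an eavesdropper who sees the repair data of $\ell$ nodes, where $1\leq\ell<k\leq d<n$. Shao, Liu, Tian and Shen proved that the storage--bandwidth tradeoff region has a single corner point whenever $\sum_{i=\ell+1}^{k}(d+1-i)\leq d+\sqrt{d\ell}$. We give a short proof of this theorem over its whole range of parameters. Han's inequality and an elementary bound on the information shared by two nodes give three linear inequalities, and the threshold appears when two of them are multiplied. The same tools recover the two-corner region of the $(7,6,6,1)$ problem, and show that for $k=\ell+2$ there is a single corner point whenever $d\leq\ell^2+\ell+1$.
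\end{abstract}

\section{Introduction}
A distributed storage system has to keep a file readable when nodes fail, and it has to replace those nodes without moving much data. The regenerating codes of Dimakis et al.\ \cite{Dimakis} model both needs. In the $(n,k,d)$ {\em exact-repair} problem, a file of size $B$ is spread over $n$ nodes of capacity $\alpha$. Any $k$ nodes must determine the file, and the content of any node must be recoverable from messages of size $\beta$ sent by any $d$ others. The region of feasible pairs $(\alpha/B,\beta/B)$ generally has several corner points. For $k=d$ it was determined only recently, by Tian \cite{Tian26b}.

The $(n,k,d,\ell)$ {\em secure} problem, which goes back to Pawar, El Rouayheb and Ramchandran \cite{PRR}, also asks that the data sent to repair any $\ell$ nodes reveal nothing about the file. Shah, Rashmi and Kumar \cite{SRK} constructed such codes for all $\ell<k$, and their operating point is called the {\em SRK point}. It was found to be the only corner point in several families of cases \cite{TACB,YSY}. Shao, Liu, Tian and Shen \cite{SLTS} unified these results by proving that the SRK point is the only corner point once $\ell$ reaches an explicit threshold $\ell^*(k,d)$. They also showed that some condition is needed, since the $(7,6,6,1)$ region has two corner points.

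The difficult part of their theorem is the lower bound on storage. Its proof in \cite{SLTS} treats two ranges of parameters separately and rests on two exchange lemmas, one of which needs an induction over a partition of the helper nodes. A more general exchange lemma appears in \cite{SLTS2}. Ye, Liu, Shum and Yeung \cite{YLSY} later lowered the threshold, and found its exact value $\lceil(d-1)/4\rceil$ for $k=d=n-1$. Their results imply the theorem. Their proofs handle $k=d$ and $k<d$ separately, through carefully weighted convex combinations of families of entropy bounds.

This paper makes two contributions.
\begin{itemize}
\item We prove the theorem of \cite{SLTS} for every $\ell\geq\ell^*(k,d)$ by one short argument, without exchange lemmas. The argument follows the average entropy of a repair message as more nodes are wiretapped. If this quantity drops sharply at the $\ell$th node, a cut through one stored node bounds the file size. If it does not, any two nodes must share information, and a cut through two stored nodes bounds the file size.
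\item With the same two lemmas we obtain both remaining converse bounds of \cite{SLTS} from a single inequality, and with them the $(7,6,6,1)$ region. We also show that for $k=\ell+2$ the SRK point is the only corner point whenever $d\leq\ell^2+\ell+1$.
\end{itemize}

Several ingredients are borrowed. Cuts through one and two stored nodes are already used in \cite{SLTS}. Lemma~\ref{lem:han} below is Han's inequality \cite{Han}, applied to repair messages as in \cite{SLT}. Conditioning on the repair data of successive nodes is used in \cite{YLSY,Tian26a}. Lemma~\ref{lem:overlap} splits the entropy of a common function of several variables, a device familiar from the entropic proof of Ingleton's inequality \cite{HRSV}; a similar step occurs, for $k=d$, in the proof of \cite[Lemma~4]{SLTS}. The simplification comes from applying this split to a single repair message, conditioned on the repair data of $\ell-1$ nodes. The resulting inequality \eqref{eq:overlap} takes the place of the exchange argument.

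\section{Problem Formulation and Known Results}
Throughout, $1\leq\ell<k\leq d<n$, and $[a:b]$ denotes the set of integers $i$ with $a\leq i\leq b$. The file $\rM$ and the key $\rK$ are independent and uniform on finite sets, and $B:=H(\rM)>0$. Node $i\in[1:n]$ stores a function $\rW_i$ of $(\rM,\rK)$, with values in an alphabet of logarithmic size $\alpha$. An $(n,k,d,\ell)$ code meets three requirements:
\begin{itemize}
\item (recovery) the contents of any $k$ nodes determine $\rM$;
\item (repair) for each node $j$ and each set of $d$ other nodes, every node $i$ of the set sends a function of $\rW_i$, with values in an alphabet of logarithmic size $\beta$, and these $d$ messages determine $\rW_j$;
\item (secrecy) for any $\ell$ nodes, the collection of all messages that can be sent to them is independent of $\rM$.
\end{itemize}
The repair functions may depend on $j$ and on the set of helpers, and no linearity is assumed. The {\em tradeoff region} $\cR_{n,k,d,\ell}$ is the closure of the set of pairs $(\bar\alpha,\bar\beta)=(\alpha/B,\beta/B)$ over all such codes. By running independent codes side by side and enlarging alphabets, one sees that it is convex and closed under increasing either coordinate.

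For $j\in[0:k]$ put
\begin{align*}
T_{k,d,j}:=\sum_{i=j+1}^{k}(d+1-i).
\end{align*}
The construction of Shah, Rashmi and Kumar \cite{SRK} gives, for all parameters as above,
\begin{align}
\left(dT_{k,d,\ell}^{-1},\,T_{k,d,\ell}^{-1}\right)\in\cR_{n,k,d,\ell}.\label{eq:srk}
\end{align}
This is the SRK point. Apart from the basic properties of entropy, \eqref{eq:srk} is the only result that we use without proof. As in \cite{SLTS}, it serves only for achievability.

\section{Main Results}
Let $\ell^*(k,d)$ be the least $\ell\geq1$ such that
\begin{align}
T_{k,d,\ell}\leq d+\sqrt{d\ell}.\label{eq:cond}
\end{align}
The left side decreases with $\ell$ and the right side increases, so \eqref{eq:cond} is equivalent to $\ell\geq\ell^*(k,d)$. Our main purpose is to prove the following theorem.

\begin{thm}[{\cite[Theorem~1]{SLTS}}]\label{thm:main}
Every $(\bar\alpha,\bar\beta)\in\cR_{n,k,d,\ell}$ satisfies
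\begin{align}
\bar\beta\geq T_{k,d,\ell}^{-1}.\label{eq:beta}
\end{align}
If $\ell\geq\ell^*(k,d)$, it also satisfies
\begin{align}
\bar\alpha\geq dT_{k,d,\ell}^{-1},\label{eq:alpha}
\end{align}
and $\cR_{n,k,d,\ell}$ is exactly the set described by \eqref{eq:beta} and \eqref{eq:alpha}.
\end{thm}

The bound \eqref{eq:beta} is due to \cite{PRR}. The last assertion follows from the two bounds and \eqref{eq:srk}. The next two theorems contain the other results of \cite{SLTS}, which show what can happen below the threshold.

\begin{thm}[{\cite[Theorem~2]{SLTS}}]\label{thm:code}
For $t\in[2:n-\ell]$, the region $\cR_{n,n-1,n-1,\ell}$ contains the point
\begin{align*}
\frac{1}{(t-1)\binom{n-\ell}{t}}\left(\binom{n-1}{t-1},\binom{n-2}{t-2}\right).
\end{align*}
\end{thm}

\begin{thm}[{\cite[Theorems~3 and~4]{SLTS}}]\label{thm:seven}
For $n\geq7$, every $(\bar\alpha,\bar\beta)\in\cR_{n,n-1,n-1,1}$ satisfies
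\begin{align}
n\bar\alpha+\tfrac12(n-1)(n-6)\bar\beta\geq3.\label{eq:slope}
\end{align}
Moreover,
\begin{align}
\cR_{7,6,6,1}=\left\{(\bar\alpha,\bar\beta):\ \bar\beta\geq\tfrac1{15},\ 7\bar\alpha+3\bar\beta\geq3,\ \bar\alpha\geq\tfrac38\right\}.\label{eq:region}
\end{align}
\end{thm}

Finally, when $k=\ell+2$, condition \eqref{eq:cond} reads $d-2\ell-1\leq\sqrt{d\ell}$, which for integers means $d\leq4\ell+1$. A by-product of our proof enlarges this range for $\ell\geq4$.

\begin{thm}\label{thm:extra}
If $k=\ell+2$ and $d\leq\ell^2+\ell+1$, then $\cR_{n,k,d,\ell}$ is exactly the set described by \eqref{eq:beta} and \eqref{eq:alpha}.
\end{thm}

The proof of Theorem~\ref{thm:main} consists of Section~\ref{sec:main} and the Appendix. It does not use the other theorems.

\section{The $(n,n-1,n-1,\ell)$ Code Construction}
We prove Theorem~\ref{thm:code} for completeness. The scheme is essentially that of \cite{SLTS}: the layered code of \cite{TSAVK} is preceded by an MDS code, for which we take polynomial secret sharing \cite{MS}.

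Let $L=(t-1)\binom nt$ and $b=(t-1)\binom{n-\ell}{t}$, and fix a finite field with at least $L$ elements. Form a polynomial of degree less than $L$ whose lowest $L-b$ coefficients are the key and whose other $b$ coefficients are the file. Evaluate it at $L$ distinct points. Split the values into groups of $t-1$, one group for each $t$-subset of the nodes. Append to each group its sum, and give one of the resulting $t$ symbols to each node of the subset. Each node then stores $\binom{n-1}{t-1}$ symbols.
\begin{itemize}
\item[1)] {\em Repair.} Node $i$ sends to node $j$ its symbols from the $\binom{n-2}{t-2}$ groups that they share. This suffices because any $t-1$ symbols of a group determine the remaining one.
\item[2)] {\em Recovery.} Any $n-1$ nodes can repair the last node, so they know all $L$ values and hence the polynomial.
\item[3)] {\em Secrecy.} The messages to $\ell$ given nodes depend only on the groups whose subsets meet those nodes, that is, on $L-b$ values of the polynomial. For each fixed file these values are a bijective function of the key. They are therefore independent of the file.\hfill$\square$
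\end{itemize}

\section{Proof of the Converse Results}
\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}
We begin with two standard reductions (see \cite{Tian14,SLTS}) and some notation.
\begin{itemize}
\item[1)] {\em Number of nodes.} Any $d+1$ nodes of a code form a code with the same $k,d,\ell,B,\alpha,\beta$, so we assume $n=d+1$. Each node then has only one set of helpers, and we write $\rS_{i\to j}$ for the message from $i$ to $j$.
\item[2)] {\em Symmetry.} Relabel the nodes by a uniformly random permutation independent of $(\rM,\rK)$, and condition every entropy on this permutation without displaying it. The three requirements still hold, and all entropies are now invariant under permutations of the node indices.
\item[3)] {\em Key quantities.} A set used as a subscript denotes the corresponding collection of variables. Let
\begin{align*}
\rU_j:=(\rS_{i\to j}:i\neq j),\qquad \rZ_j:=\rU_{[1:j]},
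\end{align*}
with $\rZ_0$ empty. Thus $\rU_j$ determines $\rW_j$, which determines every message sent by node $j$. Given $\rZ_j$, the messages from the first $j$ nodes are known, and $d-j$ messages of $\rU_{j+1}$ remain. Their entropy per message is
\begin{align*}
c_j:=\frac{H(\rU_{j+1}|\rZ_j)}{d-j},\qquad j\in[0:d-1].
\end{align*}
\end{itemize}

We need two lemmas. Each is proved in a few lines in the Appendix.

\begin{lemma}\label{lem:han}
Let $j\in[0:d-1]$, $i\in[j+1:n]$ and $\cA\subseteq[j+1:n]\setminus\{i\}$. Then
\begin{align}
I(\rU_i;\rW_\cA|\rZ_j)\geq H(\rS_{\cA\to i}|\rZ_j)\geq|\cA|\,c_j.\label{eq:han}
\end{align}
Consequently,
\begin{align}
H(\rU_i|\rZ_j,\rW_\cA)\leq(d-j-|\cA|)\,c_j,\label{eq:rest}
\end{align}
and $\beta\geq c_0\geq c_1\geq\dots\geq c_{d-1}$.
\end{lemma}

\begin{lemma}\label{lem:overlap}
For any set of nodes $\cA$, any node $i\notin\cA$ and any random variable $\rV$,
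\begin{align}
H(\rS_{i\to\cA}|\rV)\leq I(\rW_i;\rW_\cA|\rV)+H(\rU_i|\rV,\rW_\cA)-H(\rU_i|\rV,\rU_\cA).\label{eq:split}
\end{align}
Consequently, for $j\in[0:d-2]$ and distinct nodes $a,b>j$,
\begin{align}
I(\rW_a;\rW_b|\rZ_j)\geq c_j-(d-j-1)(c_j-c_{j+1}).\label{eq:overlap}
\end{align}
\end{lemma}

Write
\begin{align*}
T:=T_{k,d,\ell},\qquad m:=d-\ell,\qquad T':=T_{k,d,\ell+1}=T-m,\qquad p:=c_{\ell-1},\qquad q:=c_\ell,
\end{align*}
so that $q\leq p\leq\beta$. Given $\rZ_\ell$, one can recover the file by reading $t$ of the nodes $\ell+1,\dots,k$ and repairing the others. For $t\in[0:k-\ell]$ this gives the cut bound
\begin{align}
B&\stackrel{(a)}{=}H(\rM|\rZ_\ell)\stackrel{(b)}{\leq}H(\rW_{[\ell+1:\ell+t]},\rU_{[\ell+t+1:k]}|\rZ_\ell)\nonumber\\
&\stackrel{(c)}{\leq}H(\rW_{[\ell+1:\ell+t]}|\rZ_\ell)+\sum_{i=\ell+t+1}^{k}H(\rU_i|\rZ_\ell,\rW_{[\ell+1:i-1]})\nonumber\\
&\stackrel{(d)}{\leq}H(\rW_{[\ell+1:\ell+t]}|\rZ_\ell)+T_{k,d,\ell+t}\,q,\label{eq:cut}
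\end{align}
where $(a)$ is secrecy, $(b)$ is repair and recovery, $(c)$ is the chain rule and repair, and $(d)$ is \eqref{eq:rest}. To bound the first term, take $i=j+1$ in \eqref{eq:han}:
\begin{align}
H(\rW_\cA|\rZ_{j+1})\leq H(\rW_\cA|\rZ_j)-|\cA|\,c_j,\qquad j\in[0:\ell-1],\ \cA\subseteq[\ell+1:n].\label{eq:peel}
\end{align}
Here $c_j\geq p$, so $H(\rW_i|\rZ_j)\leq\alpha-jp$ whenever $j\leq\ell<i$. We use the cuts $t=0,1,2$.

The cut $t=0$ gives
\begin{align}
B\leq Tq,\label{eq:zero}
\end{align}
which proves \eqref{eq:beta} because $q\leq\beta$. The cut $t=1$ gives
\begin{align}
B\leq\alpha-\ell p+T'q.\label{eq:one}
\end{align}
The cut $t=2$ is available when $k\geq\ell+2$, that is, when $T'>0$. By \eqref{eq:peel} and \eqref{eq:overlap}, both with $j=\ell-1$,
\begin{align*}
H(\rW_{\ell+1},\rW_{\ell+2}|\rZ_\ell)
&\leq H(\rW_{\ell+1},\rW_{\ell+2}|\rZ_{\ell-1})-2p\\
&\leq2(\alpha-\ell p)-I(\rW_{\ell+1};\rW_{\ell+2}|\rZ_{\ell-1})\\
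&\leq2(\alpha-\ell p)+(m-1)p-mq.
\end{align*}
The other term of \eqref{eq:cut} is $T_{k,d,\ell+2}\,q\leq(T'-m+1)p$. Hence
\begin{align}
B\leq2\alpha+(T'-2\ell)p-mq.\label{eq:two}
\end{align}

The right sides of \eqref{eq:zero}, \eqref{eq:one} and \eqref{eq:two} all equal $T\alpha/d$ at $p=q=\alpha/d$. So put $x:=p-\alpha/d$ and $y:=q-\alpha/d$, and suppose that \eqref{eq:alpha} fails, i.e., $B>T\alpha/d$. Then \eqref{eq:zero} gives $x\geq y>0$, and \eqref{eq:one} gives
\begin{align*}
T'y>\ell x>0.
\end{align*}
In particular $T'>0$, so \eqref{eq:two} applies and gives
\begin{align*}
(T'-2\ell)x>my>0.
\end{align*}
Multiplying these two inequalities, we get $T'(T'-2\ell)>\ell m$, that is, $(T'-\ell)^2>d\ell$. Since $T'>2\ell$, we conclude that
\begin{align*}
T-d=T'-\ell>\sqrt{d\ell}.
\end{align*}
This contradicts \eqref{eq:cond} and proves Theorem~\ref{thm:main}.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:seven}}
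Let $k=d=n-1$ and $\ell=1$. Fix $s\in\{0,1\}$, and put $\rV:=\rW_{[1:s]}$ and $\Psi:=H(\rW_{[1:n]}|\rV)$. The variables $\rM$ and $\rU_1$ are independent functions of $\rW_{[1:n]}$, so
\begin{align}
\Psi\geq B+(n-1)c_0-s\alpha.\label{eq:psi}
\end{align}
For $i\in[s+1:n]$ let $\cA_i:=[s+1:i-1]$. Rearranging \eqref{eq:split} and then using \eqref{eq:rest} with $j=0$ gives
\begin{align*}
H(\rS_{i\to\cA_i}|\rV)+H(\rW_i|\rV,\rW_{\cA_i})+H(\rU_i|\rV,\rU_{\cA_i})
&\leq H(\rW_i|\rV)+H(\rU_i|\rW_{[1:i-1]})\\
&\leq\alpha+(n-i)c_0.
\end{align*}
Sum over $i$. By the chain rule, the second and third terms on the left each sum to $\Psi$. The first terms sum to at least $\Psi$, because $\rV$ and the messages $\rS_{i\to j}$ with $s<j<i$ repair the nodes $s+1,\dots,n$ in turn. Therefore
\begin{align}
3\Psi\leq(n-s)\alpha+\binom{n-s}{2}c_0.\label{eq:three}
\end{align}
(For $s=0$ this inequality is contained in \cite[Lemma~1]{YLSY}, and it refines a known bound for codes without secrecy; see \cite{Duursma14,MT}. Conditioning on a stored node is the shortening of \cite{Duursma19}.) Combining \eqref{eq:psi} and \eqref{eq:three},
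\begin{align*}
3B\leq(n+2s)\alpha+\left[\binom{n-s}{2}-3(n-1)\right]c_0.
\end{align*}
For $s=0$ the bracket equals $(n-1)(n-6)/2>0$, and $c_0\leq\beta$ yields \eqref{eq:slope}. For $n=7$, the two values of $s$ give
\begin{align*}
3B\leq7\alpha+3c_0\qquad\text{and}\qquad3B\leq9\alpha-3c_0,
\end{align*}
and adding them yields $\bar\alpha\geq3/8$. Together with \eqref{eq:beta} and \eqref{eq:slope}, this shows that $\cR_{7,6,6,1}$ lies in the set on the right of \eqref{eq:region}. The two corner points of that set are $(2/5,1/15)$ and $(3/8,1/8)$, which are the points $t=2$ and $t=3$ of Theorem~\ref{thm:code}. Hence equality holds.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:extra}}
By \eqref{eq:srk} and \eqref{eq:beta}, only \eqref{eq:alpha} needs proof. We now use \eqref{eq:overlap} for every $j\in[0:\ell-1]$. Take $t=2$ in \eqref{eq:cut}, where $T_{k,d,\ell+2}=0$. Apply \eqref{eq:peel} to the pair $\{\ell+1,\ell+2\}$ to pass from $\rZ_\ell$ to $\rZ_j$, and to each of the two nodes to pass from $\rZ_j$ to $\rZ_0$. This gives
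\begin{align*}
B\leq2\Big(\alpha-\sum_{i=0}^{\ell-1}c_i\Big)-c_j+(d-j-1)(c_j-c_{j+1}).
\end{align*}
Suppose $B>T\alpha/d$, where now $T=2(d-\ell)-1$. Put $x_i:=c_i-\alpha/d$ and $\sigma:=x_0+\dots+x_{\ell-1}$. By \eqref{eq:zero} we have $x_0\geq\dots\geq x_\ell>0$, so the last display implies $2\sigma<(d-1)(x_j-x_{j+1})$. Multiplying by $j+1$ and summing over $j$, we get
\begin{align*}
\ell(\ell+1)\sigma<(d-1)(\sigma-\ell x_\ell)<(d-1)\sigma.
\end{align*}
Thus $d>\ell^2+\ell+1$, contrary to the hypothesis.\hfill$\square$

\section{Concluding Remarks}
The single-corner theorem of \cite{SLTS} comes down to comparing the two numbers $c_{\ell-1}$ and $c_\ell$. In a code that stores less than the SRK point, both exceed $\alpha/d$. The one-node cut forces the ratio $y/x$ of their excesses above $\ell/T'$, and the two-node cut forces it below $(T'-2\ell)/(d-\ell)$. Condition \eqref{eq:cond} says that no ratio meets both demands.

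We have not reproved the sharper thresholds of \cite{YLSY}. Inequality \eqref{eq:split} applies to any number of nodes, and it would be interesting to know whether cuts through three or more stored nodes lead to the exact threshold for $k<d$.

\appendix[Proof of the Technical Lemmas]

{\em Proof of Lemma~\ref{lem:han}.} Permutations of $[j+1:n]$ preserve the collection $\rZ_j$, so $H(\rS_{\cA\to i}|\rZ_j)$ depends only on $a=|\cA|$; call it $f(a)$. We have $f(0)=0$ and $f(d-j)=H(\rU_i|\rZ_j)=(d-j)c_j$. The increment $f(a+1)-f(a)$ is the entropy of one message given $\rZ_j$ and $a$ others, so it does not increase with $a$. Hence $f$ is concave and $f(a)\geq ac_j$. Since $\rS_{\cA\to i}$ is a function of $\rU_i$ and also of $\rW_\cA$, we obtain \eqref{eq:han}. Subtracting \eqref{eq:han} from $H(\rU_i|\rZ_j)=(d-j)c_j$ gives \eqref{eq:rest}. Finally, $dc_0=H(\rU_1)\leq d\beta$, and for $j\leq d-2$, \eqref{eq:rest} gives
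\begin{align*}
(d-j-1)c_{j+1}=H(\rU_{j+2}|\rZ_{j+1})\leq H(\rU_{j+2}|\rZ_j,\rW_{j+1})\leq(d-j-1)c_j.\tag*{$\square$}
\end{align*}

{\em Proof of Lemma~\ref{lem:overlap}.} The variable $\rY:=\rS_{i\to\cA}$ is a function of each of $\rW_i$, $\rU_i$ and $\rU_\cA$. Therefore
\begin{align*}
H(\rY|\rV)=I(\rY;\rW_\cA|\rV)+H(\rY|\rV,\rW_\cA)\leq I(\rW_i;\rW_\cA|\rV)+I(\rU_i;\rU_\cA|\rV,\rW_\cA).
\end{align*}
This is \eqref{eq:split}, because $\rU_\cA$ determines $\rW_\cA$. Now take $\rV=\rZ_j$, $\cA=\{j+1\}$ and $i=j+2$. By \eqref{eq:han}, \eqref{eq:rest} and the definition of $c_{j+1}$,
\begin{align*}
c_j\leq I(\rW_{j+2};\rW_{j+1}|\rZ_j)+(d-j-1)c_j-(d-j-1)c_{j+1},
\end{align*}
and \eqref{eq:overlap} follows by symmetry.\hfill$\square$

\end{document}
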